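# One Message Suffices: The Exact Power of Byzantine Agents in Resilient Event-Triggered Q-Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article determines what Byzantine agents can make a network learn under the resilient event-triggered QD-learning algorithm of Xie, Mou, and Sundaram, and how much they must transmit to do so. For every $(2F+1)$-robust network and every $F$-local Byzantine set, we associate an interval of effective costs with each state-action pair. The attainable limits of the algorithm are exactly the optimal Q-functions of the cost tables in these intervals. Each of them is attained when the Byzantine agents broadcast one number per state-action pair and then remain silent. A dense set of them is attained when the Byzantine agents obey the protocol and only falsify their costs. The algorithm converges almost surely whenever the attackers send finitely many messages. Under Markovian exploration, even a nonconvergent attack can permanently impose only policies that are optimal for such a cost table, and this fails under general exploration. Finally, we show that cost noise can open the intervals even when all reliable agents are statistically identical, which contradicts the published error bound, and we give the exact worst-case error.**

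***Index Terms*— Byzantine agents, event-triggered communication, monotone maps, multiagent reinforcement learning.**

## I. Introduction

In cooperative multiagent reinforcement learning, agents with private costs observe a common Markov decision process and seek a policy that is good for the group. The QD-learning algorithm of Kar, Moura, and Poor [2] does this by combining local Q-learning with averaging over a network.

Xie, Mou, and Sundaram [1], building on [3], add two mechanisms to this algorithm. An event-triggered rule lets an agent stay silent while its neighbors reuse its last message. A filter from resilient consensus [4] discards extreme values. The filter is motivated by two attacks on unfiltered learning: an agent can hold its value constant [1, Prop. 5], or it can follow the protocol with a false cost [1, Prop. 6]. The filtered algorithm is then analyzed against a much larger class of adversaries, who may adapt to the whole history and send different values to different neighbors at every step.

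That work economizes on the transmissions of the reliable agents. We ask about the transmissions of the attackers. i) Exactly which Q-functions and policies can they make the filtered algorithm learn? ii) How many messages do they need? A constant value appears to be the easiest input for the filter to reject. We show that it nevertheless reaches every limit that an omniscient adaptive adversary can reach.

### A. Statement of Contributions

Our first contribution is the exact set of attainable limits, for each network, Byzantine set, and decision process (Theorem 1). One message per state-action pair attains each of them. Every attack with finitely many messages leads to convergence. In particular, the algorithm converges when nobody attacks, and we identify its limit.

Second, we show that attackers who follow the protocol with false costs attain a dense subset of the same set (Theorem 2).

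Third, we treat attacks under which the Q-values never converge. With Markovian exploration, they cannot permanently impose any additional policy (Theorem 3). With general exploration they can, and infinitely many messages are then necessary (Section VII-C).

Fourth, we obtain the exact worst-case learning error (Corollary 1). Cost noise contributes a term of order at most $\sqrt b$, where $b$ is the consensus weight, and this order is attained. As a consequence, [1, Th. 1] does not hold for random costs (Section VII-B). None of our proofs uses that theorem.

### B. Comparison With Earlier Work

Existing analyses of filtered dynamics enclose the outcome in a region. The region is a convex hull of local minimizers in [5], a set of minimizers of reweighted objectives in [6], and a ball in [1], [3], [7], and [8]. Impossibility results such as [5] and [9] construct particular hard instances. Exact learning is achieved in [10], by a different algorithm and when only links are attacked. To our knowledge, no earlier work identifies the attainable limits of resilient Q-learning on every instance, or the communication needed to attain them.

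Several of our ideas have precedents. Theorem 2 is a networked counterpart of the equivalence between data poisoning and gradient attacks in personalized federated learning [11]. That attackers can exploit the noise of honest agents is known in stochastic optimization [12], [13]. Growth rates of monotone, additively homogeneous maps are classical [14], [15], [16]. Lemma 2 adapts the contraction argument of [4], and our use of monotonicity of the Bellman operator follows [17].

### C. Organization of Article

Section II states the model. Section III rewrites the filter as a monotone map, and Section IV derives the effective costs. Sections V and VI treat limits and policies. Section VII gives examples, and Section VIII concludes. Supporting proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the maximum norm, $\mathbf 1$ is the all-ones vector, and $y_+=\max\{y,0\}$. For a vector $x$, $\operatorname{osc}x=\max x-\min x$. Inequalities and limits of vectors are entrywise. The median of three numbers is denoted by $\operatorname{med}$.

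## II. Problem Formulation

There are $N\ge2$ agents on a directed graph without self-loops. Agent $n$ has in-neighbor set $\mathcal N_n$ of size $d_n$, and $d=\max_n d_n$. The agents are divided into a reliable set $\mathcal R$ of size $m\geq1$ and a Byzantine set $\mathcal B$. Let $\mathcal E_{\mathcal B}$ be the set of links from $\mathcal B$ to $\mathcal R$.

*Assumption 1:* For some $F\ge1$, each reliable agent has at most $F$ Byzantine in-neighbors, and the graph is $(2F+1)$-robust. That is, of any two disjoint nonempty sets of agents, at least one contains an agent with at least $2F+1$ in-neighbors outside that set.

Taking a singleton and its complement gives $d_n\ge 2F+1$.

The decision process has finite state and action sets, transition probabilities $p^a_{ss'}$, and discount factor $\gamma\in(0,1)$. All agents observe the trajectory $(s_t,a_t)$. Reliable agent $n$ receives a cost $r_{n,t}$ and keeps a table $Q^n(t)$. We write $V^n_s(t)=\min_aQ^n_{s,a}(t)$.

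*Assumption 2:* The filtration $\mathcal F_t$ contains $s_t$, $a_t$, the initial tables, and all earlier states, actions, costs, and messages. Given $\mathcal F_t$, the state $s_{t+1}$ has law $p^{a_t}_{s_t\cdot}$, and the vector $(r_{n,t})_{n\in\mathcal R}$ has a law that depends only on $(s_t,a_t)$ and has finite second moment. Every pair $(s,a)$ is visited infinitely often almost surely (a.s.).

*Assumption 3:* For some $\lambda\in(0,1/N]$, the consensus weight satisfies $\lambda\le b<(1-\lambda)/(N-1)$. The step sizes $\zeta_k\in(0,\lambda]$ are nonincreasing, and they and the thresholds $\psi(k)\ge0$ satisfy
$$\sum_k\zeta_k=\infty,\qquad \sum_k\zeta_k^2<\infty,\qquad \frac{\zeta_{k+1}}{\zeta_k}\to1,\qquad \frac{\psi(k)}{\zeta_k}\to0 .$$

These are the assumptions of [1], with two additions: fixed cost laws with finite variance, and monotone square-summable step sizes. The costs of different agents may be dependent.

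> **Algorithm 1** (Algorithm 3 of [1]). At visit number $k=0,1,\dots$ to $(s,a)$, occurring at time $t$, each reliable agent $n$ does the following.
>
> 1. It broadcasts $Q^n_{s,a}(t)$ if $k=0$, or if this value differs by at least $\psi(k)$ from its last broadcast for $(s,a)$.
> 2. It takes the last value $\tilde Q^l_{s,a}$ received from each $l\in\mathcal N_n$. It discards the $F$ largest of those above its own value, or all of them if there are fewer than $F$. It does the same with the smallest values below its own. Let $\mathcal J$ be the set of remaining neighbors.
> 3. It leaves its other entries unchanged and sets
> $$Q^n_{s,a}(t+1)=Q^n_{s,a}(t)+b\sum_{l\in\mathcal J}\big(\tilde Q^l_{s,a}-Q^n_{s,a}(t)\big)+\zeta_k\big(r_{n,t}+\gamma V^n_{s_{t+1}}(t)-Q^n_{s,a}(t)\big).$$

An *attack* may send any real number on any link of $\mathcal E_{\mathcal B}$ at any time. Its messages at time $t$ may depend on the whole history, including the current costs and $s_{t+1}$. A link that has not yet carried a message is read as $0$.

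*Definition 1 (One-Shot Attack):* In the one-shot attack with table $C$, every Byzantine agent broadcasts $C_{s,a}$ at the first visit to $(s,a)$ and sends nothing else.

Define
$$(\Gamma Q)_{s,a}=\gamma\sum_{s'}p^a_{ss'}\min_{a'}Q_{s',a'} .$$
For a cost table $\rho$, the optimal Q-function $Q^*(\rho)$ is the unique solution of $Q=\rho+\Gamma Q$. The learning target in [1] is $Q^{\mathcal R*}$, the optimal Q-function of the average of the reliable agents' mean costs. A policy is *greedy* for $Q$ if it selects a minimizer of $Q_{s,\cdot}$ at every state $s$.

Our **problem** is to determine the limits and greedy policies that attacks can produce, and the number of messages they require.

## III. The Filter as a Monotone Map

Let $x\in\mathbb R^{\mathcal R}$ collect the reliable values for one pair, and let $z\in[-\infty,\infty]^{\mathcal E_{\mathcal B}}$ collect the values on the Byzantine links. Sort the values of the in-neighbors of $n$ as $y_1\le\dots\le y_{d_n}$. Filtering and averaging send $x_n$ to
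$$T(x;z)_n=(1-bd_n)x_n+b\Big[\sum_{j\le F}\max\{y_j,x_n\}+\sum_{F<j\le d_n-F}y_j+\sum_{j>d_n-F}\min\{y_j,x_n\}\Big],\tag{1}$$
because discarding a value is the same as replacing it by $x_n$.

For $U\subseteq\mathcal E_{\mathcal B}$, let $T^U(x)$ be $T(x;z)$ with $z_e=+\infty$ on $U$ and $z_e=-\infty$ elsewhere. The superscripts $+$ and $-$ stand for $U=\mathcal E_{\mathcal B}$ and $U=\emptyset$.

*Lemma 1:* The following hold.

1. For $0\le\zeta\le\lambda$, $T(x;z)-\zeta x$ is nondecreasing in $x$ and in $z$.
2. $\min x\le T(x;z)_n\le\max x$, and $\|T(x;z)-T(x';z)\|\le\|x-x'\|$.
3. An entry $z_e\le\min x$ can be replaced by $-\infty$, and an entry $z_e\ge\max x$ by $+\infty$, without changing $T(x;z)$.
4. $T^U(\alpha x+q\mathbf 1)=\alpha T^U(x)+q\mathbf 1$ for $\alpha>0$ and $q\in\mathbb R$.

*Proof:* At most $F$ of the $y_j$ are Byzantine. Hence $y_{F+1}\ge\min x$ and $y_{d_n-F}\le\max x$, and every summand in the bracket of (1) lies in $[\min x,\max x]$. The Byzantine entries that are at most $\min x$ can be listed first, where each contributes $x_n$ whatever its value. This and the symmetric observation prove 3). The other claims follow because $1-bd_n\ge\lambda$, and because order statistics are nondecreasing, are 1-Lipschitz, and commute with increasing affine maps. □

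*Lemma 2:* If $x(k+1)=T(x(k);z(k))+e(k)$ with arbitrary $z(k)$, then
$$\operatorname{osc}x(k+m)\le(1-\lambda^m/2)\operatorname{osc}x(k)+2\sum_{j<m}\|e(k+j)\|.$$

The proof is in Appendix A.

Fix a pair $(s,a)$ with visit times $t_0<t_1<\cdots$, and put $x_n(k)=Q^n_{s,a}(t_k)$. Let $r(k)$ and $z(k)$ be the cost vector and the Byzantine link values at time $t_k$. By Assumption 2, the vectors $r(k)$ are independent and identically distributed. After Step 1, the last broadcast of each reliable agent is within $\psi(k)$ of its current value. Algorithm 1 therefore reads
$$x(k+1)=T(x(k);z(k))+\zeta_k\big(r(k)+w(k)-x(k)\big)+e(k),\tag{2}$$
where $w_n(k)=\gamma V^n_{s_{t_k+1}}(t_k)$ and $\|e(k)\|\le\psi(k)$.

*Proposition 1:* Under any attack, a.s. the reliable tables are bounded, $Q^n(t)-Q^l(t)\to0$, and $Q^n(t+1)-Q^n(t)\to0$ for all $n,l\in\mathcal R$.

The proof is in Appendix B.

## IV. Effective Costs

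Although the disagreement among agents vanishes, it decides which values are discarded. Magnifying it by $1/\zeta_k$ leads to the recursion
$$X^U(0)=0,\qquad X^U(j+1)=T^U(X^U(j))+r(j).\tag{3}$$

*Lemma 3:* There is a number $\rho^U_{s,a}$ such that, for every $L\geq 1$,
$$\tfrac1L\mathbb E\min X^U(L)\le\rho^U_{s,a}\le\tfrac1L\mathbb E\max X^U(L),\tag{4}$$
and both bounds converge to it as $L\to\infty$. It is nondecreasing in $U$.

*Proof:* By Lemma 1, $\|X^U(L)\|\le\sum_{j<L}\|r(j)\|$. Replacing $X^U(L)$ by $(\max X^U(L))\mathbf 1$ can only increase later iterates. Hence $\mathbb E\max X^U(L)$ is subadditive in $L$, and likewise $\mathbb E\min X^U(L)$ is superadditive. Their difference is bounded, by Lemma 2 with $e(j)=r(j)$. Fekete's lemma gives the first two claims, and part 1) of Lemma 1 gives the last. □

We call $[\rho^-_{s,a},\rho^+_{s,a}]$ the *effective cost interval* of $(s,a)$. It depends on the graph, $\mathcal B$, $F$, $b$, and the cost law at $(s,a)$. It does not depend on the transitions, discount factor, exploration, step sizes, or thresholds.

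Fix any reliable agent $n_0$, and put $u(k)=(\Gamma Q^{n_0}(t_k))_{s,a}$. The next result connects (3) with the algorithm.

*Proposition 2:* Under any attack, the following hold a.s., simultaneously for all pairs $(s,a)$, all $U\subseteq\mathcal E_{\mathcal B}$, and all $q\in\mathbb R$.

1. If $z_e(k)\le q$ for all $e\notin U$ and all large $k$, then
$$\limsup_k\max x(k)\le\max\{q,\ \rho^U_{s,a}+\limsup_k u(k)\}.$$
2. If $z_e(k)\ge q$ for all $e\in U$ and all large $k$, then
$$\liminf_k\min x(k)\ge\min\{q,\ \rho^U_{s,a}+\liminf_k u(k)\}.$$
3. Every limit point of $\sum_{j<k}\zeta_j(x_{n_0}(j)-u(j))\big/\sum_{j<k}\zeta_j$ lies in $[\rho^-_{s,a},\rho^+_{s,a}]$.

The hypothesis of 1) is vacuous for $U=\mathcal E_{\mathcal B}$, and that of 2) is vacuous for $U=\emptyset$. Thus every attack satisfies
$$\rho^-_{s,a}+\liminf_k u(k)\le\liminf_k\min x(k)\le\limsup_k\max x(k)\le\rho^+_{s,a}+\limsup_k u(k).\tag{5}$$

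The following result helps to evaluate the intervals.

*Proposition 3:* Fix $(s,a)$. Let $\bar r=\mathbb E\,r(0)$ and $\sigma_{s,a}^2=\sum_{n\in\mathcal R}\operatorname{Var}r_n(0)$. Let $\bar\rho^U$ be the number given by Lemma 3 when every $r(j)$ is replaced by $\bar r$.

1. We have
$$\bar\rho^U=\inf\{\mu:\ T^U(x)+\bar r\le x+\mu\mathbf 1\text{ for some }x\}.\tag{6}$$
This number lies in $[\min\bar r,\max\bar r]$ and does not depend on $b$.
2. If every reliable agent has exactly $F$ Byzantine in-neighbors, then $\bar\rho^+$ and $\bar\rho^-$ are values of linear programs of polynomial size.
3. $|\rho^U_{s,a}-\bar\rho^U|\le3\sigma_{s,a}\sqrt{bd}$.

Propositions 2 and 3 are proved in Appendices C and D.

## V. Attainable Limits

Define
$$\mathcal L=\{Q^*(\rho):\rho^-\le\rho\le\rho^+\}=\{Q:\ \rho^-\le Q-\Gamma Q\le\rho^+\}.$$
We can now state the main result.

*Theorem 1:* Under Assumptions 1–3, the following hold a.s. for Algorithm 1 and every reliable agent $n$.

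1. Under any attack,
$$Q^*(\rho^-)\le\liminf_tQ^n(t)\le\limsup_tQ^n(t)\le Q^*(\rho^+).$$
On the event that $Q^n(t)$ converges, its limit belongs to $\mathcal L$.
2. On the event that the Byzantine agents send finitely many messages, all reliable tables converge to a common limit.
3. Under the one-shot attack with table $C$, this limit is the unique solution of
$$Q_{s,a}=\operatorname{med}\{\rho^-_{s,a}+(\Gamma Q)_{s,a},\ \ C_{s,a},\ \ \rho^+_{s,a}+(\Gamma Q)_{s,a}\}.\tag{7}$$
It equals $C$ if and only if $C\in\mathcal L$.

Consequently, $\mathcal L$ is exactly the set of attainable limits, and each of its elements is attained by a one-shot attack.

*Proof:* Work on a sample path on which Propositions 1 and 2 hold. Let $\overline Q$ and $\underline Q$ be the upper and lower limits of $Q^n(t)$. They are finite and do not depend on $n$. For each pair,
$$(\Gamma\underline Q)_{s,a}\le\liminf_ku(k)\le\limsup_ku(k)\le(\Gamma\overline Q)_{s,a}.\tag{8}$$
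If $H$ is a nondecreasing contraction and $Q\le H(Q)$, then iterating $H$ shows that $Q$ is at most the fixed point of $H$. The same holds with the inequalities reversed.

By (5) and (8), $\overline Q\le\rho^++\Gamma\overline Q$ and $\underline Q\ge\rho^-+\Gamma\underline Q$. This gives the bounds in 1). When $\overline Q=\underline Q$, it also gives membership in $\mathcal L$.

For 2), fix $(s,a)$ and let $z_e$ be the final value on link $e$. These values may differ between links and between sample paths. Put $U(q)=\{e:z_e>q\}$ and
$$h_{s,a}(v)=\inf\{q:\ q\ge v+\rho^{U(q)}_{s,a}\}.$$
The function $q\mapsto\rho^{U(q)}_{s,a}$ is bounded and nonincreasing. Hence the set in braces is an upper half-line, and $h_{s,a}$ is finite and nondecreasing. If $q$ belongs to the set for $v$, then $q+\epsilon$ belongs to the set for $v+\epsilon$ whenever $\epsilon>0$. So $h_{s,a}$ is 1-Lipschitz, and
$$H(Q)_{s,a}=h_{s,a}\big((\Gamma Q)_{s,a}\big)$$
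defines a nondecreasing $\gamma$-contraction.

Let $q>H(\overline Q)_{s,a}$. Then $q\ge(\Gamma\overline Q)_{s,a}+\rho^{U(q)}_{s,a}$, and the links outside $U(q)$ eventually carry values at most $q$. Part 1) of Proposition 2 and (8) give $\overline Q_{s,a}\le q$.

Now let $q<H(\underline Q)_{s,a}$. Then $q<(\Gamma\underline Q)_{s,a}+\rho^{U(q)}_{s,a}$, and the links in $U(q)$ eventually carry values above $q$. Part 2) of Proposition 2 gives $\underline Q_{s,a}\ge q$.

We have shown that $\overline Q\le H(\overline Q)$ and $\underline Q\ge H(\underline Q)$. Since $\underline Q\le\overline Q$, both equal the fixed point of $H$. This proves 2).

For a one-shot attack, $\rho^{U(q)}_{s,a}$ equals $\rho^+_{s,a}$ for $q<C_{s,a}$ and $\rho^-_{s,a}$ otherwise. Hence $h_{s,a}(v)=\operatorname{med}\{v+\rho^-_{s,a},C_{s,a},v+\rho^+_{s,a}\}$, which gives (7). Finally, $C$ solves (7) exactly when $\rho^-\le C-\Gamma C\le\rho^+$. □

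*Remark 1:* The filter supplies the feedback that a silent attacker lacks. When the reliable values are below $C_{s,a}$, the Byzantine value is discarded as too large. It thereby uses up a deletion that would otherwise remove a large reliable value, and the effective cost is $\rho^+_{s,a}$. When the reliable values are above $C_{s,a}$, the effective cost switches to $\rho^-_{s,a}$.

*Remark 2:* If $\mathcal B=\emptyset$, then $\rho^-=\rho^+$ and Algorithm 1 converges a.s. to $Q^*(\rho^+)$. The results of [1] and [3] assert only convergence to a neighborhood, even in this case.

*Corollary 1:* The largest value of $\limsup_t\|Q^n(t)-Q^{\mathcal R*}\|$ that an attack can produce is exactly
$$\max\{\|Q^*(\rho^+)-Q^{\mathcal R*}\|,\ \|Q^*(\rho^-)-Q^{\mathcal R*}\|\}.$$
It is at most $(\Delta+3\sqrt{bd}\max_{s,a}\sigma_{s,a})/(1-\gamma)$, where $\Delta$ is the largest difference between two reliable agents' mean costs at the same pair.

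*Proof:* Part 1) of Theorem 1 shows that no attack exceeds the displayed value. By (7), every $C\ge Q^*(\rho^+)$ yields the limit $Q^*(\rho^+)$, and every $C\le Q^*(\rho^-)$ yields $Q^*(\rho^-)$. The last claim follows from Proposition 3, since $Q^*$ is Lipschitz with constant $1/(1-\gamma)$. □

To cause the largest possible error, an attacker thus needs only the right sign and a sufficiently large number.

One might respond by excluding neighbors that stay silent. The next result shows that a test for protocol violations would not help.

*Theorem 2:* Let Assumptions 1–3 hold, and let $\rho$ lie in the relative interior of the box $[\rho^-,\rho^+]$. There is a deterministic cost table $\theta$ such that, if all Byzantine agents run Algorithm 1 faithfully with cost $\theta$, then $Q^n(t)\to Q^*(\rho)$ a.s.

*Proof:* Regard all $N$ agents as reliable. By Remark 2, they converge to $Q^*(\tilde\rho)$, where $\tilde\rho_{s,a}$ is the growth rate of (3) on the whole network. By part 1) of Theorem 1, applied to the original partition, $\rho^-\le\tilde\rho\le\rho^+$. The entry $\tilde\rho_{s,a}$ depends on $\theta$ only through $\theta_{s,a}$, and it is 1-Lipschitz in that number by part 2) of Lemma 1. By the intermediate value theorem, it suffices to show that $\tilde\rho_{s,a}\to\rho^\pm_{s,a}$ as $\theta_{s,a}\to\pm\infty$.

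Fix $L$ and put $S=\sum_{j<L}\|r(j)\|$. Let $\tilde X$ be the recursion on the whole network, with $\theta_{s,a}\ge0$. Up to time $L$, all its coordinates are at least $-S$, and those in $\mathcal R$ are at most $S$. If $\theta_{s,a}\ge2S$, the coordinates in $\mathcal B$ are at least $S$ at times $1,\dots,L$. Part 3) of Lemma 1 then shows that the coordinates in $\mathcal R$ coincide with $X^+$, and so $\min\tilde X(L)=\min X^+(L)$. By dominated convergence and (4),
$$\liminf_{\theta_{s,a}\to\infty}\tilde\rho_{s,a}\ge\tfrac1L\mathbb E\min X^+(L).$$
Let $L\to\infty$. The other endpoint is symmetric. □

## VI. Attainable Policies

An attacker who wants to impose a policy does not need the Q-values to converge. We next show that persistent oscillation gives no advantage under Markovian exploration.

*Theorem 3:* In addition to Assumptions 1–3, suppose that $(s_t,a_t)$ is an irreducible time-homogeneous Markov chain and that $\zeta_k=\zeta_0(k+1)^{-\beta}$ with $\beta\in(1/2,1]$. Suppose that under some attack, with positive probability, a policy $\pi$ is greedy for a reliable agent's table at all large times. Then $\pi$ is greedy for some $C\in\mathcal L$, and hence for the limit of a one-shot attack.

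*Proof:* Let $n_0$ be that agent. Put $\omega_t=(t+1)^{-\beta}$ and $\Omega_\tau=\sum_{t<\tau}\omega_t$. Fix a pair $(s,a)$ with stationary probability $\nu>0$, and let $I_t$ indicate a visit at time $t$. We claim that a.s., for every bounded sequence $f$ with $f(t+1)-f(t)\to0$,
$$\sum_{t<\tau}\omega_t(I_t-\nu)f(t)=o(\Omega_\tau).\tag{9}$$

For fixed $J$, replacing $I_t$ by $I^J_t=J^{-1}\sum_{j<J}I_{t+j}$ changes the sum by $o(\Omega_\tau)$, because $\omega_{t-j}f(t-j)-\omega_tf(t)=o(\omega_t)$. By the ergodic theorem, the arithmetic means of $|I^J_t-\nu|$ converge to the stationary expectation $\epsilon_J$ of this quantity. Summation by parts gives the same limit for the means with weights $\omega_t$. The ergodic theorem also gives $\epsilon_J\to0$ as $J\to\infty$, which proves (9).

Take $f(t)=(Q^{n_0}(t)-\Gamma Q^{n_0}(t))_{s,a}$, which is admissible by Proposition 1. Since $t_k\sim k/\nu$, the ratio $\zeta_k/\omega_{t_k}$ has a positive finite limit. By part 3) of Proposition 2, the limit points of
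$$\sum_{t<\tau}\omega_tI_tf(t)\Big/\sum_{t<\tau}\omega_tI_t$$
lie in $[\rho^-_{s,a},\rho^+_{s,a}]$. By (9), applied to $f$ and to the constant $1$, so do the limit points of $\Omega_\tau^{-1}\sum_{t<\tau}\omega_tf(t)$.

Choose a sample path on which this holds for all pairs and $\pi$ is eventually greedy. Let $C$ be a limit point of $\Omega_\tau^{-1}\sum_{t<\tau}\omega_tQ^{n_0}(t)$. The tables for which $\pi$ is greedy form a closed convex set on which $\Gamma$ is linear. Hence $\pi$ is greedy for $C$, and $\rho^-\le C-\Gamma C\le\rho^+$. □

*Remark 3:* If $\pi$ is the only greedy policy of $C$, the one-shot attack makes every reliable agent hold $\pi$ from some finite time on. If $C$ has ties, our conclusion concerns only the limiting table.

*Remark 4:* Theorems 1–3 use the filter only through Lemmas 1 and 2 and the bound on $e(k)$ in (2). These remain valid if the coefficients in (1) are replaced by any fixed convex weights that give at least $\lambda$ to each of $x_n$, $y_{F+1}$, and $y_{d_n-F}$. The theorems therefore also cover the trimmed mean that averages an agent's own value with the $d_n-2F$ middle values.

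## VII. Examples

Throughout this section, the graph is complete, $N\ge5$, $F=1$, and exactly one agent is Byzantine. Assumption 1 holds because one of any two disjoint sets has at most $N/2$ members. All quantities below are computed in closed form.

### A. The Effective Costs

Put $\kappa=(m-1)b$, and let $\langle x\rangle$ be the average of the entries of $x$. Formula (1) becomes
$$T^+(x)_n=(1-\kappa)x_n+b\big(m\langle x\rangle-\min x\big).$$
Thus $X^+(j)$ differs by a multiple of $\mathbf 1$ from the solution of $W(j+1)=(1-\kappa)W(j)+r(j)$ with $W(0)=0$. Also, $\langle T^+(x)\rangle=\langle x\rangle+b(\langle x\rangle-\min x)$. It follows that
$$\rho^+=\mathbb E\langle r(0)\rangle+b\,\mathbb E\big[\langle W_\infty\rangle-\min W_\infty\big],\qquad W_\infty=\sum_{j\ge0}(1-\kappa)^jr(j).\tag{10}$$
The formula for $\rho^-$ has $\max$ in place of $\min$. For deterministic costs, $\rho^+$ is the average of the reliable costs with the smallest one omitted, and $\rho^-$ is the average with the largest one omitted.

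### B. Identical Agents With Noisy Costs

Let the reliable agents' costs be independent Gaussians with common mean $\mu$ and variance $\sigma^2$. Let $g_m$ be the expected maximum of $m$ independent standard Gaussians. Then (10) gives
$$\rho^\pm=\mu\pm\sigma g_m\sqrt{\frac{b}{(m-1)(2-\kappa)}}.\tag{11}$$
Hence the order $\sqrt b$ in Proposition 3 cannot be improved.

Take $N=5$, $b=1/5$, $\lambda=1/8$, one state, and two actions. Action 1 has standard Gaussian costs, so its interval is approximately $[-0.22,0.22]$. Action 2 costs $0.1$ for every agent.

All reliable agents have the same local optimal Q-function, so the error bound $c$ of [1, Th. 1] is zero. That theorem then asserts convergence to $Q^{\mathcal R*}$ and learning of action 1. By Theorem 1, however, the one-shot attack with $C=Q^*((0.2,0.1))$ makes every reliable agent learn action 2. With $\psi\equiv0$, the example also applies to [3, Th. 1].

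The analyses in [1] and [3] remove the noise by taking conditional expectations. This misses the dependence of the filter's weights on past noise.

### C. A Policy That Requires Infinitely Many Messages

Theorem 3 fails if exploration is only required to visit every pair infinitely often. Keep $N=5$ and the above $b$ and $\lambda$, and let $\gamma=1/2$. Consider the following deterministic process.

| Pair $(s,a)$ | Next state | Costs of the four reliable agents | Effective cost interval |
|---|---|---|---|
| $(1,1)$ | 2 | $1,1,1,1$ | $\{1\}$ |
| $(1,2)$ | 2 | $0,0,0,0$ | $\{0\}$ |
| $(2,1)$ | 2 | $0,0,0,12$ | $[0,4]$ |
| $(2,2)$ | 1 | $24,24,24,24$ | $\{24\}$ |

Every $Q\in\mathcal L$ has $Q_{1,1}=Q_{1,2}+1$. By Theorem 1, every attack with finitely many messages leaves the agents with action 2 at state 1.

Start at state 2, with $Q^n_{2,2}=24$ and all other entries zero. Each update is a convex combination of its target $r+\gamma V$ and of numbers in the range of present and past reliable values for that pair. By induction, all entries stay nonnegative and $Q^n_{2,1}\le24\le Q^n_{2,2}$. In particular, $V^n_2=Q^n_{2,1}$ at all times.

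We build the exploration and the attack in phases $i=1,2,\dots$.

1. At the start of phase $i$, the attacker broadcasts for the pair $(2,1)$ the value $0$ if $i$ is odd and $8$ if $i$ is even.
2. The controller repeats $(2,1)$, at least once, until every $Q^n_{2,1}$ is within $1/i$ of that value.
3. The controller plays $(2,2)$, followed by $(1,1)$ if $i$ is odd and by $(1,2)$ if $i$ is even.

Step 2 ends in finite time. Otherwise the rest of the run would be a run on a process with one state and one action. Its set $\mathcal L$ is $[0,8]$, so Theorem 1 would give convergence to the broadcast value.

This defines a fixed deterministic action sequence that visits every pair infinitely often. Along the visits to $(1,1)$ we have $u(k)\to0$, and along the visits to $(1,2)$ we have $u(k)\to4$. By (5), $Q^n_{1,1}\to1$ and $Q^n_{1,2}\to4$. The agents therefore eventually hold action 1 at state 1 forever.

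## VIII. Conclusion

We found the exact set of limits that Byzantine agents can impose on resilient event-triggered QD-learning, and we showed that one broadcast per state-action pair attains each of them. For this algorithm, the Byzantine, broadcast, and stuck-at adversaries distinguished in [1, Remark 12] thus have the same attainable limits. Under Markovian exploration the conclusion extends, up to ties, to policies imposed by nonconvergent attacks. Our results are asymptotic and do not compare the speeds of different attacks.

## Appendix A: Preliminary Lemmas

*Proof of Lemma 2:* By part 2) of Lemma 1, it suffices to treat $e\equiv0$. The case of a constant $x(k)$ is immediate. Otherwise, shift time and rescale $x$ and $z$ so that $k=0$, $\min x(0)=0$, and $\max x(0)=1$. All terms of the convex combination (1) then stay in $[0,1]$. Define the disjoint sets
$$A_j=\{n\in\mathcal R:x_n(j)>1-\lambda^j/2\},\qquad B_j=\{n\in\mathcal R:x_n(j)<\lambda^j/2\}.$$
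The weight on $x_n$ is at least $\lambda$, so $A_{j+1}\subseteq A_j$ and $B_{j+1}\subseteq B_j$.

If both sets are nonempty, one of them contains an agent $n$ with at least $F+1$ reliable in-neighbors outside it. Suppose it is $A_j$; the other case is symmetric. Then $y_{F+1}\le1-\lambda^j/2$, and this term has weight $b\ge\lambda$, so $n\notin A_{j+1}$. Thus one of $A_m$ and $B_m$ is empty, which proves the bound. □

*Lemma 4:* Let $K\in[-\infty,\infty)$, let $\sum_i\alpha_i=\infty$, and let $\sum_i\xi_i$ converge. Suppose that for all large $i$ we have $\alpha_i\in(0,1]$ and
$$M_{i+1}\le(1-\alpha_i)\max\{M_i,K\}+\alpha_i\mu_i+\xi_i.$$
Then $\limsup_iM_i\le\max\{K,\limsup_i\mu_i\}$.

*Proof:* Put $\tau_i=\sum_{j\ge i}\xi_j$, which tends to zero. Then
$$M_{i+1}+\tau_{i+1}\le(1-\alpha_i)\max\{M_i+\tau_i,K+\tau_i\}+\alpha_i(\mu_i+\tau_i).$$
For $K'>\max\{K,\limsup_i\mu_i\}$ and large $i$, this gives
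$$(M_{i+1}+\tau_{i+1}-K')_+\le(1-\alpha_i)(M_i+\tau_i-K')_+ .$$
These positive parts tend to zero because $\sum_i\alpha_i=\infty$. □

## Appendix B: Proof of Proposition 1

For each pair, set $Z(0)=0$ and $Z(k+1)=(1-\zeta_k)Z(k)+\zeta_k\|r(k)\|+\psi(k)$. The series $\sum_k\zeta_k(\|r(k)\|-\mathbb E\|r(k)\|)$ converges a.s. By Lemma 4, these sequences have a finite common bound $\bar Z$. Choose $D\ge\gamma\bar Z/(1-\gamma)$ that also bounds the norms of the initial tables.

Parts 1) and 2) of Lemma 1 give $\|T(x;z)-\zeta_kx\|\le(1-\zeta_k)\|x\|$. Suppose that $\|x(k)\|\le D+Z(k)$ holds for every pair at its current visit count. Then $\|w(k)\|\le\gamma(D+\bar Z)\le D$, and (2) gives $\|x(k+1)\|\le D+Z(k+1)$ for the pair being updated. Boundedness follows by induction on time.

Since $\sum_k\zeta_k^2\|r(k)\|^2$ has finite expectation, $\zeta_kr(k)\to0$ a.s. Hence $x(k+1)-T(x(k);z(k))\to0$. Lemma 2 gives $\operatorname{osc}x(k)\to0$, and part 2) of Lemma 1 then gives $x(k+1)-x(k)\to0$. The claims follow because all visit counts tend to infinity. □

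## Appendix C: Proof of Proposition 2

Fix $(s,a)$, $U$, and a block length $L$. Block $i$ consists of the visits $k,\dots,k+L-1$, where $k=iL$. Define
$$\alpha_i=L\zeta_k,\qquad M_i=\max x(k),\qquad \bar u_i=\frac1L\sum_{j<L}u(k+j),\qquad \rho_L=\frac1L\mathbb E\max X^U(L).$$
We have $\alpha_i\to0$, and $\sum_i\alpha_i=\infty$ because the step sizes are nonincreasing.

*Step 1 (the noise).* Put $\delta(k)=w_{n_0}(k)-u(k)$. Given $\mathcal F_{t_k}$, it has mean zero and variance at most $\|Q^{n_0}(t_k)\|^2$. By Proposition 1,
$$w(k)=(u(k)+\delta(k))\mathbf 1+o(1).\tag{12}$$
Let $Y_i$ be the largest entry after $L$ steps of (3), driven by the costs of block $i$. Put $S_i=\sum_{j<L}\|r(k+j)\|$ and $\epsilon_i=1-\zeta_{k+L}/\zeta_k$, so that $\epsilon_i\to0$. Define
$$\xi_i=\zeta_k\Big[Y_i-L\rho_L+\epsilon_i(S_i-\mathbb ES_i)+\sum_{j<L}\delta(k+j)\Big].$$
The pairs $(Y_i,S_i)$ are independent and identically distributed with finite variance. The weighted terms $\delta$ are martingale differences whose conditional variances are a.s. summable, by Proposition 1 and Assumption 3. Hence $\sum_i\xi_i$ converges a.s.

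Fix a sample path on which this holds for all $(s,a)$, $U$, and $L$, and on which the conclusions of Appendix B hold. The rest of the proof is deterministic, so it applies to all $q$ at once.

*Step 2 (comparison).* Assume the hypothesis of part 1). Take $K>q$ and put $M_i'=\max\{M_i,K\}$. If $U=\mathcal E_{\mathcal B}$, we also allow $K=-\infty$. Using the actual sequences $r$, $w$, and $e$ of (2), define $y(0)=M_i'\mathbf 1$ and
$$y(j+1)=T^U(y(j))+\zeta_{k+j}\big(r(k+j)+w(k+j)-y(j)\big)+e(k+j).$$
The sequences $M_i'$ and $w$ are bounded, and $\zeta_kr(k)\to0$. Therefore $y(j)=M_i'\mathbf 1+o(1)$ for $0\le j\le L$, as $i\to\infty$.

For large $i$, every link outside $U$ thus carries a value below $\min y(j)$. Parts 1) and 3) of Lemma 1 give $T(y(j);z(k+j))\le T^U(y(j))$. Induction on $j$, using part 1) again, yields $x(k+j)\le y(j)$ for $0\le j\le L$.

*Step 3 (rescaling).* Write $y(j)=M_i'\mathbf 1+\zeta_k\eta(j)$, so that $\eta(0)=0$. By part 4) of Lemma 1, (12), and $\psi(k)=o(\zeta_k)$,
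$$\eta(j+1)=T^U(\eta(j))+r(k+j)+\big(u(k+j)+\delta(k+j)-M_i'\big)\mathbf 1+e'(j),$$
where $\|e'(j)\|\le\epsilon_i\|r(k+j)\|+o(1)$. The map $T^U$ is nonexpansive and commutes with adding multiples of $\mathbf 1$. Comparison with (3) therefore gives
$$\max\eta(L)\le Y_i+L(\bar u_i-M_i')+\sum_{j<L}\delta(k+j)+\epsilon_iS_i+o(1).$$
Together with Step 2, this proves
$$M_{i+1}\le(1-\alpha_i)\max\{M_i,K\}+\alpha_i\big(\rho_L+\bar u_i+o(1)\big)+\xi_i.\tag{13}$$

*Step 4 (conclusion).* Lemma 4 and $x(k+1)-x(k)\to0$ give
$$\limsup_k\max x(k)\le\max\{K,\ \rho_L+\limsup_ku(k)\}.$$
Letting $K\downarrow q$ and $L\to\infty$ proves part 1). Part 2) follows from the same argument with minima in place of maxima, with $K<q$, and with the inequalities reversed.

For part 3), take $U=\mathcal E_{\mathcal B}$ and $K=-\infty$, and sum (13). Since $M_i$ is bounded,
$$\sum_{i<I}\alpha_i(M_i-\bar u_i)\le(\rho_L+o(1))\sum_{i<I}\alpha_i .$$
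Within a block, $\zeta_{k+j}/\zeta_k\to1$ and $x_{n_0}(k+j)-M_i\to0$. The weighted averages in part 3) therefore have upper limit at most $\rho_L$. Let $L\to\infty$. The lower bound is symmetric. □

## Appendix D: Proof of Proposition 3

Let $\bar X$ be the recursion (3) driven by $\bar r$.

*Part 1).* If $(x,\mu)$ is feasible in (6), induction gives $\bar X(j)\le x+(j\mu-\min x)\mathbf 1$. Hence $\bar\rho^U\le\mu$.

Conversely, put $\mu=\max\bar X(L)/L$, and let $x$ be the entrywise minimum of $\bar X(j)-j\mu\mathbf 1$ over $0\le j<L$. Monotonicity and $\bar X(L)-L\mu\mathbf 1\le\bar X(0)$ give
$$T^U(x)+\bar r\le\mu\mathbf 1+\min_{1\le j\le L}\big(\bar X(j)-j\mu\mathbf 1\big)\le x+\mu\mathbf 1.$$
Letting $L\to\infty$ proves (6). The stated range follows from (4) with $L=1$. Finally, $T^U(x)-x$ is $b$ times a positively homogeneous map that does not involve $b$. Rescaling $x$ thus removes $b$ from (6).

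*Part 2).* In this case,
$$\frac{T^+(x)_n-x_n}{b}=\sum_{l\in\mathcal N_n\cap\mathcal R}(x_l-x_n)+\min_{v\ge0}\Big[Fv+\sum_{l\in\mathcal N_n\cap\mathcal R}(x_n-x_l-v)_+\Big].$$
Indeed, the minimum is the sum of the $F$ largest numbers $(x_n-x_l)_+$. One auxiliary variable per agent and one per link turn (6) into a linear program. Negating the costs gives $-\bar\rho^-$ in the same way.

*Part 3).* Put $\kappa=bd\in(0,1)$, $W(0)=0$, and $W(j+1)=(1-\kappa)W(j)+r(j)-\bar r$. By independence,
$$\mathbb E\|W(j)\|\le\frac{\sigma_{s,a}}{\sqrt{1-(1-\kappa)^2}}\le\frac{\sigma_{s,a}}{\sqrt\kappa}.$$
By (1), $\|T^U(x+W)-W-T^U(x)\|\le2\kappa\|W\|$. The difference $Y=X^U-W$ therefore satisfies
$$\|Y(j+1)-T^U(Y(j))-\bar r\|\le3\kappa\|W(j)\|.$$
Since $T^U$ is nonexpansive,
$$\mathbb E\|X^U(L)-\bar X(L)\|\le3L\sigma_{s,a}\sqrt\kappa+\sigma_{s,a}/\sqrt\kappa.$$
Divide by $L$ and let $L\to\infty$. □

## References

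[1] Y. Xie, S. Mou, and S. Sundaram, "Communication-efficient and resilient distributed Q-learning," *IEEE Trans. Neural Netw. Learn. Syst.*, 2024, doi: 10.1109/TNNLS.2023.3292036.

[2] S. Kar, J. M. F. Moura, and H. V. Poor, "QD-learning: A collaborative distributed strategy for multi-agent reinforcement learning through consensus + innovations," *IEEE Trans. Signal Process.*, vol. 61, no. 7, pp. 1848–1862, 2013.

[3] Y. Xie, S. Mou, and S. Sundaram, "Towards resilience for multi-agent QD-learning," in *Proc. IEEE Conf. Decis. Control*, 2021, pp. 1250–1255, arXiv:2104.03153.

[4] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, pp. 766–781, 2013.

[5] S. Sundaram and B. Gharesifard, "Distributed optimization under adversarial nodes," *IEEE Trans. Autom. Control*, vol. 64, no. 3, pp. 1063–1076, 2019.

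[6] L. Su and N. H. Vaidya, "Byzantine-resilient multiagent optimization," *IEEE Trans. Autom. Control*, vol. 66, no. 5, 2021.

[7] K. Kuwaranancharoen and S. Sundaram, "On the geometric convergence of Byzantine-resilient distributed optimization algorithms," 2023, arXiv:2305.10810.

[8] Z. Wu, H. Shen, T. Chen, and Q. Ling, "Byzantine-resilient decentralized policy evaluation with linear function approximation," *IEEE Trans. Signal Process.*, vol. 69, pp. 3839–3853, 2021.

[9] Hairi *et al.*, "On the hardness of decentralized multi-agent policy evaluation under Byzantine attacks," 2024, arXiv:2409.12882.

[10] H. Lee and D. Panagou, "Fully Byzantine-resilient distributed multi-agent Q-learning," 2026, arXiv:2604.02791.

[11] S. Farhadkhani, R. Guerraoui, L.-N. Hoang, and O. Villemaud, "An equivalence between data poisoning and Byzantine gradient attacks," in *Proc. Int. Conf. Mach. Learn.*, 2022.

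[12] G. Baruch, M. Baruch, and Y. Goldberg, "A little is enough: Circumventing defenses for distributed learning," in *Proc. Adv. Neural Inf. Process. Syst.*, 2019.

[13] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *Proc. Int. Conf. Mach. Learn.*, 2021.

[14] J.-M. Vincent, "Some ergodic results on stochastic iterative discrete events systems," *Discrete Event Dyn. Syst.*, vol. 7, 1997.

[15] S. Gaubert and J. Gunawardena, "The Perron–Frobenius theorem for homogeneous, monotone functions," *Trans. Amer. Math. Soc.*, vol. 356, no. 12, 2004.

[16] M. Akian, S. Gaubert, and A. Hochart, "Ergodicity conditions for zero-sum games," 2014, arXiv:1405.4658.

[17] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Mach. Learn.*, vol. 16, pp. 185–202, 1994.
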